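# Tight bounds for rational decisions in explicitly given games with limited foresight

Claude

*Autonomous unpublished manuscript*

## Abstract

Turrini introduced a solution concept for players who have limited foresight and reason about each other's foresight, and stated that computing it is P-complete. We study its complexity when the game tree and the beliefs are listed in the input. If every higher-order belief is listed, the problem is NC¹-complete. If inherited beliefs may be omitted and there are no ties, it is complete for logarithmic space. So is ordinary backwards induction, on trees of any shape with any number of players. We then prove lower bounds showing that ties are the obstacle to going further, even when all beliefs are inherited. In that setting two players can still be handled in logarithmic space, but doing so for three would improve the best known space bound for Tree Evaluation. For any fixed number of players from four on, the problem is equivalent to Tree Evaluation on trees of arbitrary shape. For unboundedly many players it is P-complete.

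## 1 Introduction

A player who cannot see to the end of a game has to predict opponents who cannot see to the end either. Turrini (2016) models this by attaching a sight and an evaluation to each chain of the form "Ann believes that Bob believes that Charles sees this". In his *Sight-Compatible Epistemic Solution* (SCES), each player best responds to the predictions these chains produce. As the model describes players with scarce resources, it matters what resources the solution itself demands.

**The problem.** Proposition 13 of that paper states that computing an SCES is P-complete. A remark says the same of the simpler *sight-compatible backwards induction* (SCBI) of Grossi and Turrini (2012). This would essentially rule out fast parallel algorithms and algorithms with little memory. But the hardness is imported from a result on backwards induction, with no analysis of how the game is represented. We ask how far the upper bound can be improved when the histories are listed, and which lower bounds hold.

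**Our contribution.** We classify the problem of deciding whether a move belongs to an SCES. Beliefs are given by a table, and a chain missing from the table inherits the beliefs of its longest listed prefix.

| Beliefs | Ties | Players | Complexity |
|---|---|---|---|
| all listed | allowed | any number ≥ 2 | NC¹-complete |
| any table | none | any number ≥ 2 | L-complete |
| all inherited | allowed | 2 | L-complete |
| all inherited | allowed | 3 | in L only if standard Tree Evaluation is in space $O(\log n\sqrt{\log\log n})$ |
| all inherited | allowed | fixed, ≥ 4 | equivalent to Tree Evaluation on arbitrary trees |
| all inherited | allowed | unbounded | P-complete |

These are Theorems 3, 5 and 7. Unless L = P, the stated P-hardness therefore fails for fully listed beliefs, for games without ties, and for finding an SCBI. It does hold in the last row, because an SCES player resolves her opponents' indifference in her own favour.

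The NC¹ and L algorithms share one idea. To compare two moves, we work out their continuations *together*, at increasing precision. A precise description of one continuation then never has to be stored during an expensive computation about the other.

**Related literature.** Recursive opponent models go back at least to Carmel and Markovitch (1996). Kroer and Sandholm (2019) study the complexity of limited lookahead under imperfect information. Turrini's hardness argument relies on Szymanik (2013). For games presented as graphs, where different plays share positions, P-completeness is classical (Jones and Laaser, 1976). Unfolding a graph into histories can take exponential space, however, and Theorem 5 shows that the hardness does not transfer unless L = P.

Win-or-lose game trees are Boolean formulas, whose evaluation is in L (Lynch, 1977) and NC¹-complete (Buss, 1987). Our NC¹-hardness is just this fact. In general-sum games a subtree passes a whole outcome to its parent, and we know of no earlier logarithmic-space algorithm for them. We borrow from Buss (1993) the device of marking leaves whose numbers are divisible by powers of two.

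Passing large values up a tree is the Tree Evaluation problem of Cook et al. (2012). On complete trees, Cook and Mertz (2024) solve it in space $O(\log n\log\log n)$. The best bound we know, due to Stoeckl and to Goldreich (2024), saves a further factor $\log\log\log n$; see also Henzinger et al. (2026). Lemma 4 gives space $O(\log n)$, on trees of any shape, when each node selects one of its two inputs.

**Paper structure.** Section 2 recalls the model and fixes its representation. Section 3 treats shallow sights, deep sights and ties, in that order. Section 4 discusses what remains open.

## 2 Games with limited foresight

We follow Turrini (2016), using the numbering of the arXiv version. All games are finite.

**Extensive games and sights.** A game has a tree $H$ of histories, ordered by the prefix relation $\unlhd$. Player $t(h)$ moves at the non-terminal history $h$, and player $i$ receives $u_i(z)$ at the terminal history $z$. The *sight* $s(h)$ is a subtree of $H$ rooted at $h$. It is *unlimited* if it contains all extensions of $h$. An SCBI profile plays, at each $h$, a backwards induction move of the game seen from $h$.

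**Belief structures.** A *history-sequence* is a sequence $q=(h_0,\dots,h_k)$ of histories in $s(h_0)$ with $h_0\lhd\dots\lhd h_k$. Write $h_q$ for its last entry. A belief structure assigns to $q$ a tree $T_q=\mathbf B_H(q)$ rooted at $h_q$, and a set $\mathbf B_P(q)$ of terminal histories, the playouts. It satisfies $T_{(h)}=s(h)$ and, for non-root $g\in T_q$,

$$T_{(q,g)}\subseteq T_q|_g,\qquad \mathbf B_P(q,g)\subseteq \mathbf B_P(q)|_g, \tag{1}$$

where $|_g$ keeps the extensions of $g$.

The leaves of $T_q$ form its *frontier*. Its other histories, except the root, are *interior*. At a frontier history $z$, each player's payoff is estimated by its average over the playouts extending $z$. We write $u_q(z)$ for the estimate of player $t(h_q)$.

Only *relevant* sequences affect play. These are the sequences $(h)$ with $h$ non-terminal, and the sequences $(q,g)$ with $q$ relevant and $g$ interior in $T_q$. So that the solution is defined, we assume for relevant $q$ that $T_q$ contains a move and that every frontier history has a playout.

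**Solutions.** We identify a move with the child it leads to. A *Nested Beliefs Solution* for $q$ (Definition 6 of the source) is a profile that agrees, at every interior $g$, with some Nested Beliefs Solution for $(q,g)$, and that is best for $t(h_q)$ among all such profiles. As in Example 7 of the source, the competing profiles must meet the agreement condition at quasi-terminal histories too.

The set $A(q)$ of first moves of these solutions is thus given by the following recursion, in which $g$ ranges over the non-root histories of $T_q$:

$$
V_q(g)=\begin{cases}u_q(g)&\text{if $g$ is on the frontier},\\ \max_{c\in A(q,g)}V_q(c)&\text{if $g$ is interior},\end{cases}
\qquad
A(q)=\operatorname*{argmax}_{c\text{ child of }h_q\text{ in }T_q}V_q(c). \tag{2}
$$

An SCES is a profile that plays a move of $A((h))$ at each $h$. The game is *tie-free* if every $A(q)$ is a singleton.

Turrini's Algorithms 2–4 keep only the first best move. They compute a move $a(q)$, obtained from (2) by replacing $A(q,g)$ with $\{a(q,g)\}$ and taking the first maximiser. In tie-free games $A(q)=\{a(q)\}$, by induction. Otherwise the two notions can differ.

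**Example 1 (An indifferent opponent).** Ann can stop and get 1, or pass to Bob. Bob is indifferent between his two moves. The first gives Ann 0 and the second gives her 2. Everything is seen and believed to be seen. Every SCES has Ann pass, whereas keeping first best moves makes her stop.

**Inputs.** An input lists the histories as action sequences, the turn function, integer payoffs in binary, and a *belief table*. Its length is $n$.

The table gives $T_q$ and $\mathbf B_P(q)$ for a set of sequences that contains every relevant $(h)$ and is closed under non-empty prefixes. An unlisted $(q,g)$ *inherits* its beliefs, meaning that equality holds in (1). The table is *full* if it lists every history-sequence. It is *coherent* if it lists only the sequences $(h)$.

The problem MOVE asks, given such an input, a history $h$ and a child $c$, whether $c\in A((h))$. The answers for all $h$ and $c$ yield an SCES. In all our hard instances the queried set $A((h))$ is a singleton, so the lower bounds also apply to finding an SCES. Validity of the input and tie-freeness are promises.

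**Coherent beliefs.** For payoff vectors $\mathbf m,\mathbf z$, write $\mathbf m\vee\mathbf z$ for their coordinatewise maximum, and put

$$
\mathbf m\oplus_i\mathbf z=\begin{cases}\mathbf m&\text{if }m_i>z_i,\\ \mathbf m\vee \mathbf z&\text{if }m_i=z_i,\\ \mathbf z&\text{if }m_i<z_i.\end{cases}
$$

This operation is associative. It takes the coordinatewise maximum of the arguments that are largest in coordinate $i$.

**Proposition 2.** *Fix a coherent table and a history $h_0$. On the frontier of $s(h_0)$, let $M(z)$ be the vector of estimated payoffs. Elsewhere in $s(h_0)$, let $M(g)$ combine the vectors of the children by $\oplus_{t(g)}$. For every relevant $q$ from $h_0$ to $g$, the set $A(q)$ consists of the children $c$ of $g$ in $s(h_0)$ that maximise $M(c)_{t(g)}$.*

*Proof.* Use induction from the frontier upwards. If the claim holds below $g$, then at each non-frontier $g'$ below $g$ the vector $M(g')$ is the coordinatewise maximum of $M$ over $A(q,g')$. By (2), $V_q(c)=M(c)_{t(g)}$ for all $c$ below $g$. This gives the claim at $g$. ∎

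Our lower bounds for deep games use unlimited sights and coherent tables. The *vector* of such a game is $M$ at its root. To *offer $\mathbf z$ to player $i$* is to add a new root at which $i$ either stops with payoffs $\mathbf z$ or enters the old game. This changes the vector from $\mathbf m$ to $\mathbf m\oplus_i\mathbf z$.

**Complexity classes.** L is deterministic logarithmic space. NC¹ is the class of uniform bounded fan-in circuits of logarithmic depth, or equivalently alternating logarithmic time (Ruzzo, 1981). Hardness for these two classes is under uniform AC⁰ reductions. Other hardness and equivalence statements use logspace many-one reductions.

We use two standard facts. Counting, iterated addition, multiplication and division of integers are in uniform TC⁰, which lies in NC¹ and hence in L (Hesse et al., 2002). Trees can be traversed depth-first in logarithmic space (Cook and McKenzie, 1987).

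## 3 Rational beliefs and limited resources

### 3.1 Shallow sights

Suppose two advisers disagree about which of two moves is better for Ann. Each extends the line following his favourite move, one step at a time. Either may object that the other's last step is not what Ann should expect of Bob. They then drop both lines and argue about Bob's two moves, as Ann imagines him to see them. The new dispute starts at the depth the old one had reached, so the whole argument is no longer than a single play. We now turn this into a circuit, for any branching.

**Theorem 3 (Shallow Sight Theorem).** *MOVE is NC¹-complete for full tables. Membership holds for any number of players, with ties, and for arbitrary tables if sights have depth $O(\log n)$. Hardness holds for tie-free two-player zero-sum games.*

*Proof.* A sight of depth $d$ gives rise to at least $2^d$ history-sequences, so a full table forces $d\le\log_2 n$. For membership, we may thus assume that all sights have depth at most $d=O(\log n)$. Fix the queried history $h_0$. All sequences below are relevant and start at $h_0$.

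*Binary codes.* Let $w(g)$ count the frontier histories of $s(h_0)$ extending $g$. Give the children $c$ of each $g$ their Shannon–Fano–Elias codewords (Cover and Thomas, 2006). These are prefix-free, have lengths $\lceil\log_2(w(g)/w(c))\rceil+1$, and are computed by partial sums and division. Let $\gamma(g)$ concatenate the codewords from $h_0$ to $g$. The lengths telescope, so
$$|\gamma(g)|\le D:=\lceil\log_2 n\rceil+2d.$$
The *padded code* of $g$ is $\gamma(g)$ followed by zeros up to length $D$.

The *owner* of a binary string $x$ is the longest $g\in s(h_0)$ whose code is a prefix of $x$. Let $X_q$ contain the strings that extend $\gamma(h_q)$ and are prefixes of padded codes of frontier histories of $T_q$. Call $x\in X_q$ *delegated* if its owner $g$ is interior in $T_q$. In that case put $q^x=(q,g)$.

Define $U_q(x)$ by downward induction on $|x|$:

- If $x\notin X_q$, then $U_q(x)=-\infty$.
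- If $x$ is the padded code of a frontier history $z$ of $T_q$, then $U_q(x)=u_q(z)$.
- Otherwise, $U_q(x)$ is the maximum of $U_q(x\alpha)$ over the *open* bits $\alpha$.

Here $\alpha$ is open if $x\alpha\in X_q$ and, when $x$ is delegated, also $U_{q^x}(x\alpha)\ge U_{q^x}(x\bar\alpha)$, where $\bar\alpha=1-\alpha$.

Some bit is always open, so $U_q$ is finite on $X_q$. This is immediate unless $x$ is delegated and has a child in $X_{q^x}$. In that case a child with largest $U_{q^x}$ lies in $X_{q^x}$. It is a prefix of the code of a move that $T_{q^x}$ contains, so it lies in $X_q$ by (1).

We claim that:

1. $U_q(\gamma(g))=V_q(g)$ for every non-root $g\in T_q$.
2. A child $c$ of $h_q$ in $s(h_0)$ belongs to $A(q)$ if and only if $U_q(x\alpha)\ge U_q(x\bar\alpha)$ at every step $x\to x\alpha$ from $\gamma(h_q)$ to $\gamma(c)$.

Assume both claims for the proper extensions of $q$. Claim 1 is clear on the frontier. For interior $g$, Claim 2 for $(q,g)$ says that the open paths from $\gamma(g)$ reach the code of a child exactly when that child is in $A(q,g)$. So Claim 1 follows from (2), working upwards in $T_q$.

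Strings owned by $h_q$ are not delegated, so they satisfy $U_q(x)=\max(U_q(x0),U_q(x1))$. The condition in Claim 2 therefore says that $U_q(\gamma(c))=U_q(\gamma(h_q))$. By Claim 1, the right side is the largest value of $V_q$ on the children of $h_q$ in $T_q$. This proves Claim 2.

*Comparing two lines together.* For $x,y\in X_q$ of equal length, let $W(q,x,y)$ mean $U_q(x)\ge U_q(y)$. Let $O(q,x,\alpha)$ mean that $\alpha$ is open at $x$. For $|x|<D$,

$$
W(q,x,y)=\bigvee_{\alpha}\Big(O(q,x,\alpha)\wedge\bigwedge_{\beta}\big(\neg O(q,y,\beta)\vee W(q,x\alpha,y\beta)\big)\Big). \tag{3}
$$

Consider four *side conditions*: $x\alpha\in X_q$; $x$ is delegated; $x\alpha\in X_{q^x}$; and $x\bar\alpha\in X_{q^x}$. If all four hold, then $O(q,x,\alpha)=W(q^x,x\alpha,x\bar\alpha)$. If not, their truth values determine $O(q,x,\alpha)$. So a comparison at length $j$ is a fixed Boolean function of side conditions and of eight comparisons at length $j+1$.

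*The circuit.* Use a gate $(P,x,y)$ for all $|x|=|y|=j\le D$ and $P\subseteq\{0,\dots,j-1\}$. It stands for $W(q,x,y)$, where $q$ is $h_0$ followed by the owners of the prefixes of $x$ with lengths in $P$. Call the gate *valid* if $y$ shares these prefixes, $q$ is relevant, and $x,y\in X_q$. For $j<D$ it evaluates (3) from its side conditions and the gates
$$(P,x\alpha,y\beta),\qquad (P\cup\{j\},x\alpha,x\bar\alpha),\qquad (P\cup\{j\},y\beta,y\bar\beta).$$
The side conditions ensure that the value of a valid gate depends only on valid gates.

This circuit has depth $O(D)$, and its wiring is independent of the input. Following a wire appends a bit to each string, possibly after overwriting one string with the other. Along a path of wires, each final bit is determined by the step that appended its position and the first later overwrite. So the end of the path can be computed in time $O(D)$, and the circuit is uniform.

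The side conditions and the comparisons at length $D$ need only code computations, table lookups and comparisons of averages. All of these are in TC⁰. Claim 2 for $q=(h_0)$ now decides MOVE in NC¹.

*Hardness.* Evaluating a complete binary AND/OR tree with given leaf bits $\beta_1,\dots,\beta_r$ is NC¹-hard, since this is the computation tree of an alternating logarithmic-time machine. Let Ann move at OR nodes and Bob at AND nodes. Give Ann $2(r\beta_i+i)$ at leaf $i$, and add a first move at which she may stop with $2r+1$. Bob's payoffs are the negatives of hers.

Take unlimited sights and list all the inherited beliefs. There are polynomially many, as the depth is $\log_2r+1$. The game is tie-free, and Ann enters the tree exactly when it evaluates to 1. ∎

### 3.2 Deep sights

When inherited beliefs are omitted, sights can be deep. A long path may then carry subgames of very different sizes, and advancing two lines one step at a time is too slow. We first isolate the combinatorial problem.

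A *knockout tree* is an ordered tree in which each internal node has two children, together with a table saying which leaf of each pair *beats* the other. A leaf is its own winner. The winner of an internal node is whichever of its children's winners beats the other. Two leaves can meet only at their lowest common ancestor, so each node may use its own rule.

**Lemma 4.** *The winner of a knockout tree can be computed in logarithmic space.*

*Proof.* Number the leaves from left to right, starting at 1. A node is *$k$-marked* if its subtree contains a leaf whose number is divisible by $2^k$. It is a *$k$-fork* if it has two $k$-marked children.

Let $K(v)$ be the least $K$ for which $v$ is not $K$-marked. Then $1\le K(v)=O(\log n)$. The leaves below $v$ form an interval. So for $k<K(v)$ fewer than $2^{K(v)-k}$ of them are $k$-marked, and exactly one is $(K(v)-1)$-marked.

For a $k$-marked node $v$, define its *trace* $\operatorname{tr}_k(v)$ as the leaf reached by the following walk from $v$. At a $k$-fork, go to the child that supplies the fork's winner. Elsewhere, go to the only $k$-marked child. Thus $\operatorname{tr}_0(v)$ is the winner of $v$, while $\operatorname{tr}_{K(v)-1}(v)$ is known without any comparison.

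The three procedures below pass from coarse traces to fine ones. Arguments are passed by value. The symbol $K$ always means $K(r)$ for the latest unfinished call Choice$(r)$, and
$$k^-=\max(0,\,2k-K).$$

```
Algorithm 1: Choice(r)
Input:  an internal node r
Output: the child that supplies the winner of r
  k ← K − 1;  x ← the only k-marked leaf below r
  while k > 0:
      x ← Refine(r, k, x);  k ← k⁻
  return the child of r whose subtree contains x

Algorithm 2: Refine(v, k, x)
Input:  0 < k < K and x = tr_k(v)
Output: the trace of v at level k⁻
  y ← x
  for each k⁻-fork f that is not a k-fork, on the path
  from x up to and including v, lowest first:
      y' ← the child of f off that path
      while y' is not a leaf:
          if y' is a k⁻-fork then y' ← Choice(y')
          else y' ← the only k⁻-marked child of y'
      if not Duel(f, k⁻, y, y') then y ← y'
  return y

Algorithm 3: Duel(f, k, x, x')
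Input:  a k-fork f with children c, c',
        where x = tr_k(c) and x' = tr_k(c')
Output: whether c supplies the winner of f
  while k > 0:
      x ← Refine(c, k, x);  x' ← Refine(c', k, x');  k ← k⁻
  return whether x beats x'
```

*Correctness.* In Refine, the child of $f$ on the path is $k$-marked and $f$ is not a $k$-fork. So the other child is not $k$-marked, and every call Choice$(y')$ made there has

$$K(y')\le k<K. \tag{4}$$

Also $k^-<k$. We may therefore prove termination and correctness by lexicographic induction on $(K,k)$. Choice and Duel are correct if their calls to Refine are.

For Refine, the invariant is that $y=\operatorname{tr}_{k^-}(u)$, where $u$ is the node reached so far on the way up. Let $f$ be the parent of $u$. There are three cases.

- If $f$ is not a $k^-$-fork, its walk at level $k^-$ goes to $u$, so $y$ remains correct.
- If $f$ is a $k$-fork, then $u$ supplies its winner, because the path is the walk defining $\operatorname{tr}_k(v)$. Again $y$ remains correct.
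- Otherwise the procedure computes the trace of the other child, and Duel selects the right one of the two.

*Space.* Cut the call stack into *blocks*, starting a new block at each call of Choice. All nodes used in the block of Choice$(r)$ lie in the subtree of $r$. A *$k$-landmark* is $r$ itself, or a $k$-marked leaf, a $k$-fork or a child of a $k$-fork in that subtree. There are at most $4\cdot2^{K-k}$ of them, and they remain landmarks at lower levels.

A suspended call with current level $k$ holds a constant number of nodes, all of them $k^-$-landmarks. Store each by its preorder rank among these landmarks, and store $K-k$ in unary. Since $K-k^-\le2(K-k)$ and $K-k\geq 1$, this takes $O(K-k)$ bits.

Within a block the calls are Choice, Refine, Duel, Refine, Duel, and so on. A suspended Choice or Duel has the same level as the Refine that follows it. If the Refine calls have levels $k_1,\dots,k_e$, then $0<k_{j+1}\le k_j^-$, and so
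$$K-k_{j+1}\ge2(K-k_j).$$
The suspended calls of the block therefore occupy $O(K(r)-k_e)$ bits in total.

If the next block starts with Choice$(r')$, this is $O(K(r)-K(r'))$ by (4). For the last block it is $O(K(r))$. The sum over all blocks telescopes to $O(\log n)$.

The running call and the argument of the first Choice are stored uncompressed. To resume a call, decode the stack from the bottom. The root of each block determines its landmarks, and hence the root of the next block, so only one root has to be remembered at a time. Conversions between nodes and ranks use tree traversals and share $O(\log n)$ bits of scratch space.

The winner is the final value of $x$ in the call of Choice at the root. ∎

Nested beliefs can be built into a knockout tree, by letting the game that Ann attributes to Bob act as a switch in her own.

**Theorem 5 (Deep Sight Theorem).** *For arbitrary tables and any number of players, the moves $a((h))$ can be computed in logarithmic space. So can a backwards induction profile and an SCBI profile. On tie-free games MOVE is L-complete, and hardness holds for two players with unlimited sights and a coherent table.*

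*Proof.* The *comb* on trees $R_1,\dots,R_r$ joins $R_1$ with $R_2$, the result with $R_3$, and so on. For $r=1$ it is $R_1$.

For backwards induction, replace each decision node by the comb on its children. A later leaf beats an earlier one if the mover strictly prefers it. Lemma 4 then gives a backwards induction profile. Applying it to each sight gives an SCBI profile. It also gives $a(q,g)$ whenever $(q,g)$ is unlisted: all extensions of that sequence inherit their beliefs, so its recursion is backwards induction on $T_q|_g$.

For listed relevant $q$ and $g\in T_q$, define a knockout tree $R_q(g)$. Let $c_1,\dots,c_r$ be the children of $g$ in $T_q$.

- If $g$ is on the frontier, take a single leaf labelled $(q,g)$.
- If $g=h_q$, take the comb on $R_q(c_1),\dots,R_q(c_r)$. Leaves labelled $(q,z)$ are compared by $u_q(z)$, with ties going to the earlier one. Other pairs are decided arbitrarily.
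- If $g$ is interior and $(q,g)$ is unlisted, take $R_q(a(q,g))$.
- If $g$ is interior and $(q,g)$ is listed, take the comb on $R_{(q,g)}(g),R_q(c_1),\dots,R_q(c_r)$. A leaf of $R_q(c_i)$ beats a leaf of an earlier tree exactly when the latter is labelled $((q,g),z)$ with $c_i\unlhd z$.

By induction, the winner of $R_q(g)$ is $(q,z)$, where $z$ is reached from $g$ by playing $a(q)$ at $h_q$ and $a(q,g')$ at each interior $g'$. In the last case, the winner of the first tree survives until it meets the tree of $c_i=a(q,g)$. The winner of that tree beats it and is never displaced.

Each pair $(q,g)$ is used at most once in building $R_{(h)}(h)$, so this tree has polynomial size. Parents, children and rules are computable in logarithmic space, so a traversal can write it out. Lemma 4 gives $a((h))$, which decides MOVE on tie-free games.

*Hardness.* Let $f:\{1,\dots,r\}\to\{2,\dots,r+2\}$ satisfy $f(j)>j$. It is L-hard to decide whether the orbit $1,f(1),f(f(1)),\dots$ ends at $r+1$. To see this, number the time-stamped configurations of a logarithmic-space machine in order of time.

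Start with a terminal history with payoffs $(2,0)$. For $j=1,\dots,r$, make two offers:
$$(2j+1,\,-2j-1)\text{ to player 1},\qquad\text{then}\qquad(2f(j),\,-2j)\text{ to player 2}.$$

We claim that before stage $j$ the vector is $(2i,y)$, where $i$ is the first element of the orbit with $i\ge j$, and $y>-2j$. This holds at the start. If $i>j$, both offers are strictly refused. If $i=j$, both are strictly accepted, leaving $(2f(j),-2j)$. Either way the claim holds at the next stage.

Finally offer $(2r+3,0)$ to player 1. The game is tie-free, and she accepts exactly when the orbit ends at $r+1$. ∎

In particular, the depth restriction in Theorem 3 cannot be removed unless NC¹ = L.

### 3.3 Indifferent players

With ties, the vector of a game can mix coordinates from different subgames. We now show that this mixing suffices to evaluate arbitrary functions.

Write $[k]=\{1,\dots,k\}$, with $k\ge2$. A *table formula* is a tree whose leaves carry values in $[k]$, and whose internal nodes have two children and carry tables of functions $[k]^2\to[k]$. The problem TE asks whether the root evaluates to 1. *Standard Tree Evaluation* is its restriction to complete trees.

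We use players $0,1,2,3$, and encode a value $x$ at offset $C\ge1$ by one of the vectors
$$e_1(C,x)=(0,\,C+x,\,C,\,C),\qquad e_2(C,x)=(0,\,C,\,C+x,\,C).$$

**Lemma 6.** *Given $f:[k]^2\to[k]$, an integer $C\geq1$ and $i\in\{1,2\}$, put $C'=C+4k^2$. One can construct in logarithmic space a sequence of $O(k^2)$ offers that turns $(0,C+x,C+y,C)$ into $e_i(C',f(x,y))$ for all $x,y\in[k]$. If this is required only for $x\in\{1,2\}$, player 3 and her coordinate can be omitted.*

*Proof.* We define three instructions. They act on non-negative vectors $\mathbf m$ with $m_0=0$ and $m_1\ge1$, and they preserve these properties. Parameters are non-negative, and unspecified coordinates of offered vectors are zero.

- **Raise$(p,\theta)$.** Offer player 0 the vector with $z_p=\theta$. She is indifferent, so $m_p$ becomes $\max(m_p,\theta)$.
- **Test$(p,\theta,p',\tau)$.** Apply Raise$(p,\theta)$, then offer player $p$ the vector with $z_p=\theta$ and $z_{p'}=\tau$. If $m_p\le\theta$, the test *fires*: $m_p$ becomes $\theta$ and $m_{p'}$ becomes $\max(m_{p'},\tau)$. Otherwise nothing changes.
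- **Replace$(\theta,\tau)$**, used only when $\theta\le\tau$ and $m_2\ne\theta$. Offer $(0,0,\theta,0)$ to player 2, offer $(0,0,\tau,0)$ to player 1, and apply Raise$(1,1)$. If $m_2<\theta$, the result is $(0,1,\tau,0)$. If $m_2>\theta$, nothing changes.

Let Transfer$(p,p',B)$ be the sequence
$$\text{Test}(p,\ B+r,\ p',\ B+2k+1-r),\qquad r=1,\dots,k.$$
Suppose $m_p=B+x$ with $x\in[k]$, and $m_{p'}\le B+k$. Exactly the tests with $r\ge x$ fire, and we end with

$$m_p=B+k,\qquad m_{p'}=B+k+(k+1-x). \tag{5}$$

If $i=2$, put $E=C'$ and $\phi=f$. If $i=1$, put $E=C'-k$ and $\phi=k+1-f$. In both cases $E\ge C+2k^2+k$.

We run rounds $j=1,\dots,k$. Round $j$ deals with the inputs that have $y=j$. With $B=C+2k(j-1)$, it consists of three steps.

1. Apply Transfer$(1,3,B)$.
2. Apply Transfer$(3,1,B+k)$, inserting after its $r$-th test the instruction
$$\text{Test}\Big(3,\ B+k+r,\ 2,\ C+j+\tfrac{k+1-r}{k+1}\Big).$$
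3. For $r=1,\dots,k$, apply Replace$\big(C+j+\frac{r+1/2}{k+1},\ E+\phi(r,j)\big)$.

We claim that if $y\ge j$, the round starts from $(0,B+x,C+y,B)$. This holds for $j=1$. By (5), the tests of step 2 fire exactly for $r\ge k+1-x$. After that step the vector is
$$\Big(0,\ B+2k+x,\ \max\big(C+y,\ C+j+\tfrac{x}{k+1}\big),\ B+2k\Big).$$
If $y>j$, step 3 does nothing, which gives the claim for the next round.

If $y=j$, the first replacement to take effect is the one with $r=x$. It sets $m_2=E+\phi(x,y)$. This exceeds every replacement threshold and every value that a test writes to coordinate 2, so $m_2$ is unchanged for the rest of the rounds. Coordinates 1 and 3 never exceed $C+2k^2+k$ during the rounds.

After round $k$, then, $m_2=E+\phi(x,y)$ and $m_1,m_3\le E$. If $i=2$, raise coordinates 1 and 3 to $C'$. If $i=1$, apply Transfer$(2,1,E)$ and raise coordinate 3 to $C'$. In both cases the result is $e_i(C',f(x,y))$.

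If $x\in\{1,2\}$, a single test reads $x$ without destroying it. Omit coordinate 3 and let round $j$ be
$$\text{Test}\big(1,C+1,2,C+j+\tfrac12\big),\quad \text{Replace}\big(C+j+\tfrac14,E+\phi(2,j)\big),\quad \text{Replace}\big(C+j+\tfrac34,E+\phi(1,j)\big).$$
This leaves $(0,C+x,C+y)$ unchanged if $y>j$, and sets $m_2=E+\phi(x,y)$ if $y=j$. The rest of the argument is the same. ∎

**Theorem 7 (Indifference Theorem).** *Consider MOVE for coherent tables, with ties allowed.*

1. *For two players it is L-complete.*
2. *If it is in L for three players, then standard Tree Evaluation can be solved in space $O(\log n\sqrt{\log\log n})$.*
3. *For each fixed number $p\ge4$ of players it is logspace-equivalent to TE.*
4. *For unboundedly many players it is P-complete. Membership in P holds for arbitrary tables.*

*All the lower bounds hold with unlimited sights.*

*Proof.* **Two players.** Two vectors that agree in one of their two coordinates are comparable. So $\mathbf m\oplus_i\mathbf z$ is always one of its arguments. Each $M(c)$ in Proposition 2 is therefore the vector of the winner of a knockout tree, and Lemma 4 applies. Hardness is part of Theorem 5.

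**Four or more players.** To reduce MOVE to TE, replace each player's estimated payoffs by their ranks. The vectors then range over at most $n^p$ values, so each $\oplus_i$ has a table of polynomial size. Combs give table formulas for $M(c)$ and $M(h)$. A new root tests whether they agree in coordinate $t(h)$. (A child $c$ outside $s(h)$ is rejected directly.)

Conversely, take a table formula with $r$ nodes. Give each node at depth $\delta$ the offset $4k^2(r-\delta)$. For each node we build a game whose vector encodes its value at its offset. We use $e_1$ for left children, and $e_2$ for right children and the root.

A leaf becomes a terminal history. At an internal node, player 0 chooses between the games of the two children. She is indifferent, so the vector is
$$e_1(C,x)\vee e_2(C,y)=(0,\,C+x,\,C+y,\,C).$$
We then make the offers of Lemma 6 for the node's table.

Finally, with $C$ the offset of the root, offer player 2 a vector with $z_2=C+\frac32$. She strictly accepts if the formula evaluates to 1, and strictly refuses otherwise. The game has $O(rk^2)$ histories, and multiplying payoffs by $4(k+1)$ makes them integers. Any further players are dummies.

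**Three players.** Call a table formula *narrow* if every left child evaluates to 1 or 2. By the last sentence of Lemma 6, the preceding reduction needs only three players on narrow formulas. It remains to make a standard instance narrow.

Let the instance have length $n$, height $d$ and $b$-bit values, so that $d,b=O(\log n)$. Put $\ell=\lceil\sqrt{\log\log n}\,\rceil$. For each node $v$ and each $j\le b$, we build a narrow formula $F(v,j)$ whose value is one plus the $j$-th bit of the value of $v$. If $v$ is a leaf, this is a constant.

Otherwise consider the descendants $\ell$ levels below $v$, or the leaves if they are nearer. A depth-first evaluation of $v$ reads the bits of their values once, in a fixed order. It reads at most $2^\ell b$ bits and holds at most $\ell+1$ values at a time. So it is a sequence of transitions on $2^{(\ell+1)b}$ states, each consuming one bit.

Let $F(v,j)$ have one node for each transition. The right child of that node is the preceding transition, or a leaf holding the initial state. Its left child is a copy of the formula for the bit consumed. The last table also extracts the required output bit. At the root of the instance, we instead let it output 1 if the value is 1, and 2 otherwise.

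The result has $O\big((2^\ell b)^{\lceil d/\ell\rceil}\big)$ nodes and tables of size $2^{O(\ell b)}$. The logarithm of its length is
$$O\big(\lceil d/\ell\rceil(\ell+\log b)+\ell b\big)=O\big(\log n\sqrt{\log\log n}\big).$$
It can be generated within the same space. A node is addressed by its list of transition indices, and a table entry is computed in space $O(\ell b+\log n)$. Composing with the three-player reduction and a logarithmic-space algorithm for MOVE gives the claimed bound.

**Unboundedly many players.** For each listed relevant $q$, the recursion of Proposition 2 on $T_q$ computes $A(q,g)$ for all unlisted $(q,g)$. Then (2) handles the listed sequences, longest first. This takes polynomial time.

For hardness we use the P-complete problem of evaluating a NOR circuit (Greenlaw et al., 1995). It has gates $1,\dots,r$ and sets $I_j\subseteq\{1,\dots,j-1\}$. Gate $j$ is true exactly when no gate in $I_j$ is true.

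Take players $1,\dots,r+1$ and put $I_{r+1}=\{r\}$. Start with the zero vector. For $j=1,\dots,r$, offer player $j$ the vector that pays 2 to each player $j'$ with $j\in I_{j'}$, and 0 to everyone else.

We claim that before stage $j$ the vector of the game is the coordinatewise maximum of zero and the vectors of the earlier true gates. If so, its $j$-th coordinate is 0 when gate $j$ is true, and 2 otherwise. Player $j$ gets 0 from her own offer. Hence that offer is merged in when gate $j$ is true and refused otherwise, which proves the claim by induction.

Finally offer player $r+1$ a payoff of 1. She strictly refuses if gate $r$ is true, and strictly accepts otherwise. ∎

## 4 Conclusions and potential developments

When beliefs are listed in full, solving a game with limited foresight is exactly as hard as evaluating a Boolean formula. For arbitrary tables and no ties, it is exactly as hard as following a chain of pointers. Our stronger lower bounds all come from the optimistic treatment of indifference, and they hold even when every player sees the whole game.

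This also bears on Turrini's question about logical definability. On ordered structures, L is captured by first-order logic with deterministic transitive closure (Immerman, 1987). So on ordered encodings of tie-free games with belief tables, this fragment of fixed-point logic already defines the SCES.

Two cases remain open. For three players with coherent beliefs, we have shown a barrier to logarithmic space but no completeness result. For a fixed number of players with both ties and arbitrary tables, we have not matched the lower bounds. Beliefs generated by rules or programs can be exponentially more compact than tables, and our upper bounds do not cover them.
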